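\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cav}{\operatorname{cav}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\wpub}{w^{\mathrm{pub}}}
\newcommand{\wpriv}{w^{\mathrm{priv}}}
\title{The value of observing the population\\ in mean field type differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic zero-sum mean field type differential games that satisfy Isaacs' condition and in which the agents are coupled through the payoff. Each player either observes the population or controls every agent from that agent's own trajectory. We prove that all four resulting games have values for every continuous payoff. We compute these values when the payoff is convex with respect to mixtures. In that case the information of the maximizer is irrelevant. The value is expressed through a one-agent game with a random payoff, which is disclosed publicly if the minimizer observes the population and is private to the maximizer otherwise. For autonomous dynamics and an initial distribution with full support, the four values coincide for all payoffs if and only if the Hamiltonian is everywhere convex or everywhere concave in the momentum. The values are limits of games with finitely many agents when the players have the same type of information or the payoff is convex.

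\smallskip\noindent\textbf{MSC:} 49N70, 49N80, 91A23, 91A27, 93A14.
\end{abstract}

\section{Introduction}

In a mean field type differential game, two players with opposite interests act on every member of an infinite population, and the payoff depends on the distribution of that population. The existence of the value was established for nonanticipative strategies by Cosso and Pham~\cite{CP} and for feedback strategies by Averboukh~\cite{AvKS}. The corresponding Hamilton--Jacobi equations on the Wasserstein space are studied in~\cite{CP,DJS,MB}. In~\cite{AvStab}, Averboukh characterized the value function by an infinitesimal form of the stability conditions of Krasovskii and Subbotin~\cite{KS}.

The strategies built from stable functions are centralized: the control of each agent is computed from the current distribution of all agents. In neighbouring theories this information is redundant. In mean field games and in mean field type control without common noise, the flow of distributions is known in advance. Hence decentralized strategies, in which an agent reacts only to its own state, are asymptotically optimal~\cite{HMC,JL,La}. This is one of the main reasons for passing to the mean field limit.

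An opponent can change the flow, so this argument fails for games. Dynamic programming in the space of probabilities is not available either, because a decentralized player does not know the current distribution. In discrete time, games between large teams have been studied both with a shared mean field~\cite{GAT} and with decentralized information~\cite{SSY}. The latter paper proves the existence of equilibria and discusses the role of common randomness. We are not aware of an earlier formula for the value of the decentralized differential game, or of a criterion for its equality with the feedback value.

This paper gives both. We obtain the following results.
\begin{itemize}
\item Each player may be centralized or decentralized. All four games have values for every continuous payoff (Theorem~\ref{th:value}).
\item For a payoff that is convex with respect to mixtures, the maximizer gains nothing from observing the population, since an exogenous random signal can replace the feedback. The two remaining values are expressed through games with one agent and a random payoff (Theorem~\ref{th:convex}). The loss of a decentralized minimizer is exactly the difference between private and public information about this payoff. This also determines the worst-case result of a decentralized player for an arbitrary continuous payoff (Corollary~\ref{cor:guarantee}).
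\item For autonomous dynamics and an initial distribution with full support, decentralized strategies suffice for all payoffs if and only if the Hamiltonian is everywhere convex or everywhere concave (Theorem~\ref{th:criterion}). In these two cases the game reduces to a control problem.
\item The values are limits of $n$-agent games if both players have the same type of information or the payoff is convex (Theorem~\ref{th:limit}). Thus the mean field limit of a zero-sum game depends on the information structure.
\end{itemize}

Our payoff may depend on the distribution of whole trajectories. On the other hand, in contrast with~\cite{AvStab}, the velocity of an agent does not depend on the distribution. If it did, the agent's own motion would be a partial observation of the population. We do not treat that problem.

Several classical ideas enter the proofs. We pass to a finite model by the control with a guide of~\cite{KS}; finite-state guides were used for mean field type games in~\cite{AvLat}. Games with one informed player are due to Aumann and Maschler~\cite{AM}, and their differential version is due to Cardaliaguet~\cite{Ca07}. The minimax argument behind formula~\eqref{eq:priv} is the one that links these games with Blackwell's vector payoffs~\cite{Bl} and with the dual game~\cite{Ca07,DM}. Formula~\eqref{eq:pub} is close in spirit to Pontryagin's alternating integral~\cite{Po} and to the martingale representation of Cardaliaguet and Rainer~\cite{CR}.

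Section~\ref{sec:prel} defines the games, and Section~\ref{sec:main} states the results. The finite model is constructed in Section~\ref{sec:model}. Theorems~\ref{th:value} and~\ref{th:convex} are proved in Sections~\ref{sec:value} and~\ref{sec:convex}. Sections~\ref{sec:suff} and~\ref{sec:nec} contain the two halves of the proof of Theorem~\ref{th:criterion}. Section~\ref{sec:limit} deals with finitely many agents.

\section{Preliminaries}\label{sec:prel}

We use the following notation.
\begin{itemize}
\item $\td\triangleq\rd/\mathbb{Z}^d$ is the flat torus, with distance $\|x-y\|$.
\item For a compact metric space $Z$, the set $\PP(Z)$ of Borel probabilities on $Z$ carries the Wasserstein metric $W_1$. We write $\langle\phi,m\rangle\triangleq\int\phi\,dm$.
\item Convexity on $\PP(Z)$ always refers to the mixtures $(1-s)m+sm'$.
\item $\co K$ is the convex hull of a set $K$, and $\cav\eta$ is the least concave majorant of a function $\eta$ on a simplex. If $\eta$ is continuous, then $\cav\eta(\pi)$ is the maximum of $\langle\eta,\rho\rangle$ over finitely supported probabilities $\rho$ with barycenter $\pi$.
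\end{itemize}

\subsection{Mean field type differential game}

Each agent moves on $\td$ according to
\begin{equation}\label{eq:dyn}
\frac{d}{dt}x(t)=f(t,x(t),u(t),v(t)),\qquad t\in[0,T],\quad u(t)\in U,\quad v(t)\in V.
\end{equation}
The first player chooses $u$ and the second chooses $v$. The initial distribution $m_0\in\PP(\td)$ is fixed. Throughout the paper we assume that
\begin{enumerate}
\item $U$ and $V$ are compact metric spaces;
\item $f$ is continuous, and $L$-Lipschitz in $x$;
\item (Isaacs' condition) for all $t$, $x$ and $p\in\rd$,
\[
H(t,x,p)\triangleq\min_{u\in U}\max_{v\in V}p\cdot f(t,x,u,v)=\max_{v\in V}\min_{u\in U}p\cdot f(t,x,u,v).
\]
\end{enumerate}
Let $\varpi$ be a modulus of continuity of $f$ in $t$, and put $R\triangleq1+\max|f|$. Let $\CC$ be the compact space of $R$-Lipschitz paths $[0,T]\to\td$ with the uniform distance.

A \emph{payoff} is a continuous function $G:\PP(\CC)\to\mathbb{R}$. The first player minimizes it and the second maximizes it. We denote by $m(t)$ the marginal of $\chi\in\PP(\CC)$ at time $t$. The basic example is
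\[
G(\chi)=\int_0^TF(t,m(t))\,dt+g(m(T)).
\]

\subsection{Strategies and values}

A player has two sources of randomness. The \emph{lottery} takes finitely many values and is common to all agents. The \emph{label} is uniform on $[0,1]$ and is individual; it allows the player to split the mass located at one point. We denote the lottery and the label of the first player by $\omega,\xi$, and those of the second by $\omega',\xi'$. These four variables and the initial position $X(0)\sim m_0$ of the representative agent are independent.

\begin{definition}
A \emph{centralized strategy} $\mathfrak{u}$ of the first player consists of a partition $\{t_k\}$ of $[0,T]$, a lottery $\omega$, and maps $\mathfrak{u}_k$ that prescribe the control
\[
u(t)=\mathfrak{u}_k\bigl(\omega,\nu_k;\xi,X|_{[0,t_k]}\bigr),\qquad t\in[t_k,t_{k+1}).
\]
Here $\nu_k$ is the law of $(\xi,X|_{[0,t_k]})$ given the outcomes of both lotteries, and $\mathfrak{u}_k$ is Borel in its last two arguments. The strategy is \emph{decentralized} if the maps $\mathfrak{u}_k$ do not depend on $\nu_k$. Strategies $\mathfrak{v}$ of the second player are defined in the same way, with $\omega'$, $\xi'$ and a partition of his own.
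\end{definition}

Fix two strategies and the outcomes of their lotteries. Induction over the union of the partitions determines the path $X$ and its law $\chi^{\omega,\omega'}\in\PP(\CC)$. Put
\[
J(\mathfrak{u},\mathfrak{v})\triangleq\E\,G(\chi^{\omega,\omega'}).
\]
A game has a value if $\inf_{\mathfrak{u}}\sup_{\mathfrak{v}}J=\sup_{\mathfrak{v}}\inf_{\mathfrak{u}}J$. We denote the values by $\Gamma^{cc}$, $\Gamma^{cd}$, $\Gamma^{dc}$, $\Gamma^{dd}$. The first letter says whether the first player is centralized or decentralized, and the second letter refers to the second player. We write $\Gamma^{cc}[G]$, and so on, to indicate the payoff. Clearly,
\begin{equation}\label{eq:order}
\Gamma^{cd}\le\Gamma^{cc}\le\Gamma^{dc},\qquad \Gamma^{cd}\le\Gamma^{dd}\le\Gamma^{dc}.
\end{equation}

If $G=g(m(T))$, then $\Gamma^{cc}$ is the feedback value at $(0,m_0)$ studied in~\cite{AvStab}. Indeed, a feedback strategy together with a partition is a centralized strategy, and it secures its guaranteed result against every strategy defined above. The guaranteed results of the two players coincide by~\cite[Theorem~2]{AvKS}.

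\subsection{One-agent games with a random price}

A \emph{price} is a Lipschitz function $\theta:\CC\to\mathbb{R}$. In the next two games a single agent starts from $x\in\td$, both players use decentralized strategies, and the payoff is $\E\,\theta(X)$. The price is random. The chance variables that determine it are independent of the lotteries and labels.

\begin{definition}
Let $\pi$ be a finitely supported probability on prices. In the \emph{game with private information}, $\theta$ has law $\pi$. The controls of the second player may depend on $\theta$, and those of the first may not. We denote the value by $\wpriv(x,\pi)$.
\end{definition}

\begin{definition}
A \emph{signal} $\sigma$ consists of a partition $\{s_j\}_{j=0}^l$ of $[0,T]$, random variables $\sigma_0,\dots,\sigma_l$ with finitely many values, and a price $\theta$ that is a function of these variables. In the \emph{game with public information}, a control chosen by either player at time $t$ may depend on all $\sigma_j$ with $s_j\le t$. We denote the value by $\wpub(x,\sigma)$.
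\end{definition}

\section{Main results}\label{sec:main}

\begin{theorem}\label{th:value}
For every payoff $G$, the values $\Gamma^{cc}$, $\Gamma^{cd}$, $\Gamma^{dc}$ and $\Gamma^{dd}$ exist. The values $\wpriv(x,\pi)$ and $\wpub(x,\sigma)$ also exist and are Borel in $x$.
\end{theorem}

By the Hahn--Banach theorem and the density of Lipschitz functions, every convex payoff can be written as
\begin{equation}\label{eq:rep}
G(\chi)=\sup_{\theta\in\Theta}\langle\theta,\chi\rangle
\end{equation}
for some family $\Theta$ of prices.

\begin{theorem}\label{th:convex}
Let $G$ be a convex payoff, and let $\Theta$ satisfy~\eqref{eq:rep}. Then
\begin{align}
\Gamma^{cc}=\Gamma^{cd}&=\sup_{\sigma}\int_{\td}\wpub(x,\sigma)\,m_0(dx),\label{eq:pub}\\
\Gamma^{dc}=\Gamma^{dd}&=\sup_{\pi}\int_{\td}\wpriv(x,\pi)\,m_0(dx).\label{eq:priv}
\end{align}
Here $\sigma$ ranges over signals with prices in $\Theta$, and $\pi$ ranges over finitely supported probabilities on $\Theta$. For every $\varepsilon>0$, the first player can secure $\Gamma^{dc}+\varepsilon$ by a decentralized strategy without a lottery.
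\end{theorem}

Exchanging the players gives the corresponding statement for concave payoffs.

\begin{remark}
Let $G=\max_{i\le I}\langle\psi_i,m(T)\rangle$ with Lipschitz $\psi_i$. The game with private information is then of the type studied in~\cite{Ca07,Ca09}. There the players observe each other's controls with a delay. This does not change the value: the state can be reconstructed from the controls, and estimate~\eqref{eq:shift} below survives a sufficiently short delay of each switch. Under the assumptions of those papers, the value solves, in the viscosity sense specified there,
\[
\max\bigl\{\partial_tw+H(t,x,\nabla_xw),\ \lambda_{\max}(\nabla^2_\pi w)\bigr\}=0,\qquad w(T,x,\pi)=\sum_i\pi_i\psi_i(x).
\]
So~\eqref{eq:priv} reduces the decentralized game, for all $m_0$ at once, to a single equation in $d+I-1$ space variables. This remark is not used in the proofs.
\end{remark}

In the feedback approach of~\cite{AvStab,KS}, a strategy is evaluated by its worst outcome, so a lottery is of no use. This leads to the quantity
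\[
\Gamma_1^{d}[G]\triangleq\inf\Bigl\{\sup_{\mathfrak{v}}J(\mathfrak{u},\mathfrak{v}):\ \mathfrak{u}\text{ is decentralized and has no lottery}\Bigr\},
\]
where $\mathfrak{v}$ is any strategy. Formula~\eqref{eq:priv} determines it without any convexity assumption on $G$.

\begin{corollary}\label{cor:guarantee}
For every payoff $G$,
\[
\Gamma_1^d[G]=\inf\{\Gamma^{dd}[G']:\ G'\text{ is a convex payoff},\ G'\ge G\}.
\]
\end{corollary}

Next we compare the two formulas of Theorem~\ref{th:convex} in infinitesimal form.

\begin{proposition}\label{prop:short}
Let $\psi_1,\dots,\psi_I\in C^1(\td)$ satisfy $\langle\psi_i,m_0\rangle=0$, and let $b\in\mathbb{R}^I$. For $r\in(0,T]$ and $\pi\in\PP(\{1,\dots,I\})$, put
\[
G_r(\chi)\triangleq\max_i\{\langle\psi_i,m(r)\rangle+rb_i\},\qquad
\eta_x(\pi)\triangleq H\Bigl(0,x,\sum_i\pi_i\nabla\psi_i(x)\Bigr).
\]
Then
\begin{align*}
\lim_{r\downarrow0}\frac{\Gamma^{cc}[G_r]}{r}&=\max_\pi\Bigl\{b\cdot\pi+\int_{\td}\eta_x(\pi)\,m_0(dx)\Bigr\},\\
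\lim_{r\downarrow0}\frac{\Gamma^{dd}[G_r]}{r}&=\max_\pi\Bigl\{b\cdot\pi+\int_{\td}\cav\eta_x(\pi)\,m_0(dx)\Bigr\}.
\end{align*}
\end{proposition}

\begin{theorem}\label{th:criterion}
\begin{enumerate}[label=(\roman*)]
\item Suppose that $H(t,x,\cdot)$ is convex for all $(t,x)$, or concave for all $(t,x)$. Then the four values coincide for every payoff.
\item Suppose that the support of $m_0$ contains distinct points $x'$, $x''$ such that $H(0,x',\cdot)$ is not convex and $H(0,x'',\cdot)$ is not concave. Then there are $\gamma>0$ and payoffs $G_r$ as in Proposition~\ref{prop:short}, with $I=2$, such that
\[
\Gamma^{dd}[G_r]\ge\Gamma^{cc}[G_r]+\gamma r\quad\text{for all small }r>0.
\]
\end{enumerate}
In particular, let $f$ be independent of $t$ and let $m_0$ have full support. Then the four values coincide for all payoffs if and only if $H(x,\cdot)$ is convex for all $x$ or concave for all $x$.
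\end{theorem}

The controls can change $G_r$ only by $O(r)$, so the loss in (ii) has the largest possible order. The values are $1$-Lipschitz in $G$ for the uniform norm. Hence a gap remains if the maximum in $G_r$ is replaced by a close smooth convex approximation.

Finally, consider $n$ agents $X^1,\dots,X^n$ with independent labels and independent initial positions of law $m_0$. The payoff is $\E\,G(\frac1n\sum_i\delta_{X^i})$, and the strategies are again stepwise. A decentralized player computes the control of agent $i$ from $i$, his lottery, his label for that agent and its past trajectory. A centralized player may use all his labels and all past trajectories.

\begin{theorem}\label{th:limit}
Suppose that both players are centralized, or both are decentralized, or $G$ is convex. Then the upper and lower values of the $n$-agent game converge, as $n\to\infty$, to the corresponding value from Theorem~\ref{th:value}.
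\end{theorem}

\section{The model game}\label{sec:model}

Let $\Delta=\{t_k\}_{k=0}^N$ be a partition of $[0,T]$, with steps $h_k\triangleq t_{k+1}-t_k$ and mesh $h\triangleq\max_kh_k\le1$. Choose
\begin{itemize}
\item a finite set $S\subset\td$ and a Borel map $[\,\cdot\,]:\td\to S$ with $\|[x]-x\|\le h\min_kh_k$;
\item finite sets $\mathsf{U}\subset U$ and $\mathsf{V}\subset V$ such that any $u$, or any $v$, can be replaced by an element of the corresponding set while $f$ changes uniformly by at most $h$.
\end{itemize}
Let $\mu_0$ be the image of $m_0$ under $[\,\cdot\,]$, and put $\tau_k(y,u,v)\triangleq[y+h_kf(t_k,y,u,v)]$.

At each step of the model the second player moves first. A \emph{play} is a sequence
\[
(y_0,v_0,u_0,\dots,v_{N-1},u_{N-1}),\qquad y_0\in S,\quad v_k\in\mathsf{V},\quad u_k\in\mathsf{U}.
\]
A \emph{history} is an initial segment of a play. Let $A_k$ be the set of histories that contain exactly $k$ complete steps, so that $A_0=S$. A play determines the points $y_{k+1}=\tau_k(y_k,u_k,v_k)$. Joining them by shortest segments gives a path in $\CC$. Through this path we evaluate prices on plays, and payoffs on probabilities on plays.

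A behavior strategy $q=(q_k)$ of the first player consists of kernels $q_k$, which give the law of $u_k$ as a function of the preceding history. Behavior strategies $q'=(q'_k)$ of the second player are defined likewise. Let $\lambda(q,q')\in\PP(A_N)$ be the law of the play when $y_0\sim\mu_0$. By Kuhn's theorem~\cite{Ku}, behavior strategies and mixed strategies produce the same laws.

The next lemma is the extremal shift rule of~\cite{KS}. Here and below, $C$ denotes constants that do not depend on $\Delta$.

\begin{lemma}\label{lm:shift}
There are Borel maps $u_k^*:\td\times S\to U$ and $v_k^*:\td\times S\to\mathsf{V}$ with the following property. Let $x(\cdot)$ solve~\eqref{eq:dyn} on $[t_k,t_{k+1}]$ with $x(t_k)=x$, the control $u_k^*(x,y)$ and any measurable $v(\cdot)$. Then, for all $u\in\mathsf{U}$,
\begin{equation}\label{eq:shift}
\|x(t_{k+1})-\tau_k(y,u,v_k^*(x,y))\|^2\le(1+2Lh_k)\|x-y\|^2+Ch_k(h+\varpi(h)).
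\end{equation}
The same holds with the players exchanged.
\end{lemma}

\begin{proof}
Let $p\in\rd$ be a shortest representative of $x-y$, and let $(u^*,\bar v)$ be a saddle point of $p\cdot f(t_k,x,\cdot,\cdot)$. Let $v^*\in\mathsf{V}$ be the substitute for $\bar v$. All these choices can be made Borel. For all $u$ and $v$,
\[
p\cdot f(t_k,x,u^*,v)\le p\cdot f(t_k,x,u,\bar v)\le p\cdot f(t_k,y,u,v^*)+L|p|^2+h|p|.
\]
The left-hand side of~\eqref{eq:shift} is at most
\[
\Bigl|p+\int_{t_k}^{t_{k+1}}f(t,x(t),u^*,v(t))\,dt-h_kf(t_k,y,u,v^*)+e\Bigr|^2
\]
for some $e$ with $|e|\le hh_k$. Expanding the square gives~\eqref{eq:shift}. For the second player, take for $p$ a shortest representative of $y-x$.
\end{proof}

We now describe how the first player \emph{lifts} kernels $q_k$ to the differential game. He splits his label into independent uniform variables $\xi_0,\dots,\xi_{N-1}$ and gives the agent a guide $Y_0\triangleq[X(0)]$. At time $t_k$ he
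\begin{enumerate}
\item applies the control $u_k^*(X(t_k),Y_k)$ to the agent;
\item records $v_k\triangleq v_k^*(X(t_k),Y_k)$ as the model move of the opponent;
\item draws his own model move $u_k$ from $q_k$ using $\xi_k$, and puts $Y_{k+1}\triangleq\tau_k(Y_k,u_k,v_k)$.
\end{enumerate}
The second player lifts in the same way, except that he draws $v_k$ before recording $u_k$.

Let $Y\in\CC$ be the path of the recorded play. By Lemma~\ref{lm:shift} and the discrete Gronwall inequality, whatever the opponent does,
\begin{equation}\label{eq:close}
\max_t\|X(t)-Y(t)\|\le\kappa(h),\qquad\text{where }\kappa(h)\to0\text{ as }h\to0.
\end{equation}

If the kernels depend only on the player's lottery, then the lift is decentralized. A centralized player can do more. The recorded history is a known function of his label and of the past trajectory. Hence he can compute its law and choose the next kernel accordingly.

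Fix the outcomes of both lotteries. The \emph{apparent kernel} $q'_k$ of the opponent is the conditional law of the recorded move $v_k$ given the preceding history. On histories of probability zero we take it to be uniform. The next lemma shows that lifting respects the information of the opponent.

\begin{lemma}\label{lm:lift}
Let the first player lift kernels $q$. Fix a strategy of the second player and the outcomes of the lotteries.
\begin{enumerate}[label=(\alph*)]
\item The recorded play has law $\lambda(q,q')$, where $q'$ is the sequence of apparent kernels.
\item Each apparent kernel is a function of those kernels in $q$ that precede it in the order of play.
\item If the second player is decentralized, then there is $\bar q'$, independent of $q$, such that the recorded play has law $\lambda(q,\bar q')$. If all entries of $q$ are positive, then $q'=\bar q'$.
\end{enumerate}
The same holds with the players exchanged.
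\end{lemma}

\begin{proof}
The history that precedes $u_k$ is a function of $X(0),\xi',\xi_0,\dots,\xi_{k-1}$. It is therefore independent of $\xi_k$, which gives (a). This history, the motion up to $t_k$ and the laws observed by the opponent up to $t_k$ are constructed from $q_0,\dots,q_{k-1}$ only. This gives (b).

Now let the opponent be decentralized. For fixed $X(0)$ and $\xi'$, each recorded move $v_k$ is a function of $u_0,\dots,u_{k-1}$, and these functions do not involve $q$. Given a history $\alpha$, let $\rho(\alpha)$ be the probability that $Y_0$ and these functions agree with $\alpha$. The probability of $\alpha$ equals $\rho(\alpha)$ times the product of the entries of $q$ along $\alpha$. Put $\bar q'_k(v|\alpha)\triangleq\rho(\alpha,v)/\rho(\alpha)$, and use the uniform law when $\rho(\alpha)=0$. Both claims of (c) follow.
\end{proof}

The one-agent games also have model versions. Let $\wpriv_\Delta(y,\pi)$ be the value of the finite game that starts from $y\in S$, in which all moves are observed and only the second player knows $\theta\sim\pi$.

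For public information, define the operator $\mathsf{S}$, which maps functions on $A_{k+1}$ to functions on $A_k$, by
\[
(\mathsf{S}\phi)(\alpha)\triangleq\max_{v\in\mathsf{V}}\min_{u\in\mathsf{U}}\phi(\alpha,v,u).
\]
Given a signal $\sigma$ with partition $\Delta$, put
\begin{equation}\label{eq:rec}
\phi_N\triangleq\theta,\quad\bar\phi_{k+1}\triangleq\E[\phi_{k+1}|\sigma_0,\dots,\sigma_k],\quad\phi_k\triangleq\mathsf{S}\bar\phi_{k+1},\quad\wpub_\Delta(\cdot,\sigma)\triangleq\E\phi_0.
\end{equation}
By adding constant variables, we may regard any signal as a signal on any finer partition.

\begin{lemma}\label{lm:public}
Let $\zeta$ be a random element independent of $\sigma$. Consider a random play in which $Y_0$ is a function of $\zeta$, and $v_k,u_k$ are functions of $\zeta,\sigma_0,\dots,\sigma_k$. If each $v_k$ attains the maximum in $\mathsf{S}\bar\phi_{k+1}$, then $\E\theta(Y)\ge\E\wpub_\Delta(Y_0,\sigma)$. If each $u_k$ attains the inner minimum, then the opposite inequality holds.
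\end{lemma}

\begin{proof}
Let $\alpha_k\in A_k$ be the history after $k$ steps. By independence, $\E\phi_{k+1}(\alpha_{k+1})=\E\bar\phi_{k+1}(\alpha_{k+1})$. This number is at least $\E\phi_k(\alpha_k)$ in the first case, and at most $\E\phi_k(\alpha_k)$ in the second.
\end{proof}

\section{Proof of Theorem~\ref{th:value}}\label{sec:value}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Fix one of the four games and $\varepsilon>0$. Choose $\Delta$ so fine that
\begin{equation}\label{eq:fine}
W_1(\chi,\chi')\le\kappa(h)\quad\Longrightarrow\quad|G(\chi)-G(\chi')|\le\varepsilon.
\end{equation}
For each of the $2N$ moves choose a finite net of kernels with positive entries. We take the nets so dense that rounding kernels to them changes $G(\lambda(q,q'))$ by at most $\varepsilon$.

Consider the following finite game. The players choose $q'_0,q_0,q'_1,q_1,\dots$ in turn from the nets, and the payoff is $G(\lambda(q,q'))$. Each player remembers his own choices. He sees the earlier choices of the opponent if and only if he is centralized. Let $\Gamma_\Delta$ be the value of this game in mixed strategies.

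Either player can now act as follows in the differential game. His lottery selects a pure strategy of the finite game according to an optimal mixed strategy, and he lifts the kernels that it prescribes. If he is centralized, he computes the apparent kernels of the opponent, rounds them, and treats the results as the opponent's choices.

Fix a strategy of the opponent and an outcome of its lottery. The rounded apparent kernels then form a pure strategy of the opponent in the finite game. For a centralized opponent this is Lemma~\ref{lm:lift}(b), and for a decentralized one it is Lemma~\ref{lm:lift}(c). By Lemma~\ref{lm:lift}(a), \eqref{eq:close} and~\eqref{eq:fine}, the first player secures $\Gamma_\Delta+2\varepsilon$ and the second secures $\Gamma_\Delta-2\varepsilon$. Hence the game has a value.

In the game with private information, let a player lift an optimal behavior strategy of the model. If he is the first player, Lemma~\ref{lm:lift}(a) applies for each $\theta$. If he is the second player, Lemma~\ref{lm:lift}(c) shows that he faces a model strategy that does not depend on $\theta$. In both cases the recorded play secures $\wpriv_\Delta([x],\pi)$.

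In the game with public information, let $\Delta$ refine the partition of the signal. Either player lifts the moves described in Lemma~\ref{lm:public}. The moves recorded at step $k$ depend on the signal only through $\sigma_0,\dots,\sigma_k$, so that lemma applies.

By~\eqref{eq:close}, both one-agent games therefore have values. Moreover, if the prices involved are $M$-Lipschitz, then
\begin{equation}\label{eq:wapprox}
|\wpriv(x,\pi)-\wpriv_\Delta([x],\pi)|\le M\kappa(h),\quad|\wpub(x,\sigma)-\wpub_\Delta([x],\sigma)|\le M\kappa(h).
\end{equation}
In particular, the values are uniform limits of Borel functions of $x$.
\end{proof}

We also need a recursive description of $\Gamma^{cc}$. Define continuous functions $\Phi_k$ on $\PP(A_k)$ by
\[
\Phi_N\triangleq G,\qquad\Phi_k(\lambda)\triangleq\max_{q'_k}\min_{q_k}\Phi_{k+1}(\lambda\otimes q'_k\otimes q_k).
\]
Here the kernels are arbitrary, and $\otimes$ denotes the extension of a law by a kernel.

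\begin{lemma}\label{lm:cc}
Under~\eqref{eq:fine}, $|\Gamma^{cc}-\Phi_0(\mu_0)|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $\lambda_k$ be the law of the recorded history after $k$ steps. A centralized first player knows $\lambda_k\otimes q_k'$ and can lift a minimizing $q_k$. Then $\Phi_k(\lambda_k)$ does not increase in $k$. A centralized second player knows $\lambda_k$ and can lift a maximizing $q'_k$. Then $\Phi_k(\lambda_k)$ does not decrease. It remains to apply~\eqref{eq:close} and~\eqref{eq:fine}.
\end{proof}

\section{Proof of Theorem~\ref{th:convex}}\label{sec:convex}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
By Dini's theorem, the maxima of $\langle\theta,\cdot\rangle$ over finite subfamilies of $\Theta$ approximate $G$ uniformly from below. The values are monotone and $1$-Lipschitz in $G$, and each $\pi$ or $\sigma$ involves finitely many prices. We may therefore assume that $\Theta$ is finite. Let $M$ be a common Lipschitz constant of its elements. Then $G$ is $M$-Lipschitz as well.

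\emph{A decentralized first player.} Put $B_\theta(q)\triangleq\max_{q'}\langle\theta,\lambda(q,q')\rangle$. Regard $q$ as a mixed strategy, that is, as a point of a simplex. Then $B_\theta$ is convex and continuous, and the minimax theorem gives
\begin{equation}\label{eq:D}
\begin{split}
D_\Delta&\triangleq\min_q\max_{q'}G(\lambda(q,q'))=\min_q\max_{\pi\in\PP(\Theta)}\sum_\theta\pi(\theta)B_\theta(q)\\
&=\max_{\pi}\min_q\sum_\theta\pi(\theta)B_\theta(q)=\max_\pi\langle\wpriv_\Delta(\cdot,\pi),\mu_0\rangle.
\end{split}
\end{equation}
The last equality holds because the maximizing $q'$ may depend on $\theta$, and both players know $y_0$.

Let the first player lift a minimizing $q$, written as a behavior strategy. This lift is decentralized and has no lottery. By Lemma~\ref{lm:lift}(a) and~\eqref{eq:close}, it secures $D_\Delta+M\kappa(h)$ against every strategy.

Let the second player take a maximizing $\pi$ and draw $\theta\sim\pi$ by his lottery. He then lifts the kernels that an optimal strategy of the informed player prescribes for this $\theta$. Suppose that the first player is decentralized. By Lemma~\ref{lm:lift}(c), he acts in the model by a strategy that does not depend on $\theta$. Since $G\ge\langle\theta,\cdot\rangle$,
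\[
J\ge\E\theta(X)\ge\E\theta(Y)-M\kappa(h)\ge D_\Delta-M\kappa(h).
\]
Thus $D_\Delta-M\kappa(h)\le\Gamma^{dd}\le\Gamma^{dc}\le D_\Delta+M\kappa(h)$. Letting $h\to0$ and using~\eqref{eq:wapprox}, we obtain~\eqref{eq:priv} and the last claim of the theorem.

\emph{A centralized first player.} Put $K_N\triangleq\co\Theta$ and $K_k\triangleq\co(\mathsf{S}K_{k+1})$. We claim that
\begin{equation}\label{eq:support}
\Phi_k(\lambda)=\sup_{\phi\in K_k}\langle\phi,\lambda\rangle,\qquad\lambda\in\PP(A_k).
\end{equation}
This is true for $k=N$. Assume it for $k+1$. The set $K_{k+1}$ is convex, and the kernels $q_k$ form a convex compact set. By the minimax theorem,
\[
\Phi_k(\lambda)=\max_{q'_k}\sup_{\phi\in K_{k+1}}\min_{q_k}\langle\phi,\lambda\otimes q'_k\otimes q_k\rangle=\sup_{\phi\in K_{k+1}}\langle\mathsf{S}\phi,\lambda\rangle.
\]
Passing to the convex hull does not change the supremum, so~\eqref{eq:support} follows.

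Next, $K_0$ is exactly the set of functions $\wpub_\Delta(\cdot,\sigma)$, where $\sigma$ has partition $\Delta$ and prices in $\Theta$. Indeed, backward induction in~\eqref{eq:rec} gives $\bar\phi_k\in K_k$ and $\E\phi_0\in K_0$. Conversely, an element of $K_0$ is a finite convex combination of functions $\mathsf{S}\bar\phi_1$ with $\bar\phi_1\in K_1$. Let $\sigma_0$ select one of them with the corresponding probability. Decompose the selected $\bar\phi_1$ in the same way to define $\sigma_1$, and continue. At the end, $\sigma_N$ selects a price from the decomposition of $\bar\phi_N\in\co\Theta$. Consequently,
\begin{equation}\label{eq:Phi}
\Phi_0(\mu_0)=\sup_\sigma\langle\wpub_\Delta(\cdot,\sigma),\mu_0\rangle.
\end{equation}
Estimate~\eqref{eq:wapprox} is uniform over these signals, and every signal can be placed on arbitrarily fine partitions. Hence Lemma~\ref{lm:cc} and~\eqref{eq:Phi} show that $\Gamma^{cc}$ equals the right-hand side of~\eqref{eq:pub}.

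It remains to prove that $\Gamma^{cd}\ge\Gamma^{cc}$. Let the second player use a signal $\sigma$ with partition $\Delta$ as his lottery, and lift the maximizing moves from Lemma~\ref{lm:public}. This strategy is decentralized. Up to time $t_k$ it uses only $\sigma_0,\dots,\sigma_k$. By induction over the switching times, the same is true of the laws observed by a centralized opponent, and hence of the moves recorded at step $k$. So Lemma~\ref{lm:public} applies with $\zeta=(X(0),\xi,\omega)$, and
\[
J\ge\E\theta(X)\ge\langle\wpub_\Delta(\cdot,\sigma),\mu_0\rangle-M\kappa(h).
\]
By~\eqref{eq:Phi}, $\Gamma^{cd}\ge\Phi_0(\mu_0)-M\kappa(h)$. Now let $h\to0$ and use Lemma~\ref{lm:cc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:guarantee}]
If $G'\ge G$ is convex, then $\Gamma_1^d[G]\le\Gamma_1^d[G']=\Gamma^{dd}[G']$ by Theorem~\ref{th:convex}.

Conversely, let $\mathfrak{u}$ be decentralized and have no lottery. Let $Q\subset\PP(\CC)$ be the closure of the set of laws that $\mathfrak{u}$ produces against decentralized strategies without a lottery. The set $Q$ is convex, since the second player can use his label to choose between two such strategies. It also contains every law produced against an arbitrary strategy. To see this, fix the outcome of the opponent's lottery and substitute the resulting laws $\nu_k$ into his maps. Thus $\sup_{\mathfrak{v}}J(\mathfrak{u},\mathfrak{v})=\max_QG$.

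Given $\varepsilon>0$, put
\[
G'(\chi)\triangleq\max_QG+\varepsilon+M\min_{\chi'\in Q}W_1(\chi,\chi').
\]
This payoff is convex, and $G'\ge G$ for large $M$ by the uniform continuity of $G$. The strategy $\mathfrak{u}$ shows that $\Gamma^{dd}[G']\le\max_QG+\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{th:criterion}. Sufficiency}\label{sec:suff}

\begin{proof}[Proof of Theorem~\ref{th:criterion}(i)]
Exchanging the players replaces $G$ by $-G$ and $H(t,x,p)$ by $-H(t,x,-p)$. So it is enough to treat concave $H$. Since $H$ is positively homogeneous in $p$,
\[
H(t,x,p)=\min_{z\in Z(t,x)}p\cdot z
\]
for some nonempty convex compact sets $Z(t,x)$. They lie in the ball of radius $R$ and depend continuously on $(t,x)$. The solutions of the inclusion $\dot y\in Z(t,y)$ form a compact set $\mathcal{X}\subset\CC$, which contains a path from every initial point. Let $G_*$ be the minimum of $G$ over probabilities on $\mathcal{X}$ with initial marginal $m_0$. By~\eqref{eq:order}, it suffices to show that $\Gamma^{dc}\le G_*\le\Gamma^{cd}$.

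The first player takes a minimizing probability and uses his label to draw a path $y(\cdot)$ from it, conditioned on $y(0)=X(0)$. At time $t_k$ he takes a shortest representative $p$ of $X(t_k)-y(t_k)$. He applies a control $u^*$ that attains the outer minimum in the min--max expression for $H(t_k,X(t_k),p)$. For all $v$ and almost all $t\in[t_k,t_{k+1}]$,
\[
p\cdot f(t_k,X(t_k),u^*,v)\le H(t_k,X(t_k),p)\le p\cdot\dot y(t)+L|p|^2+C(h+\varpi(h)).
\]
As in Lemma~\ref{lm:shift}, the distance between $X$ and $y$ tends to zero with $h$, uniformly over the controls of the opponent. Hence $\Gamma^{dc}\le G_*$.

The second player gives the agent a guide $y_0\triangleq X(0)$. At time $t_k$ he takes a shortest representative $p$ of $y_k-X(t_k)$. He applies a control $v^*$ that attains the outer maximum in the max--min expression for $H(t_k,X(t_k),p)$. He then puts $y_{k+1}\triangleq y_k+h_kz$, where $z\in Z(t_k,y_k)$ minimizes $p\cdot z$. For all $u$,
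\[
p\cdot z=H(t_k,y_k,p)\le p\cdot f(t_k,X(t_k),u,v^*)+L|p|^2.
\]
Thus $X$ stays uniformly close to an Euler polygon of the inclusion. As $h\to0$, every limit point of such polygons lies in $\mathcal{X}$. Therefore, whatever the first player does, every limit point of the laws of $X$ is concentrated on $\mathcal{X}$ and has initial marginal $m_0$. By the compactness of $\PP(\CC)$ and the continuity of $G$, we get $\Gamma^{cd}\ge G_*$.
\end{proof}

\section{Proof of Theorem~\ref{th:criterion}. Necessity}\label{sec:nec}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
The payoff $G_r$ ignores the motion after time $r$, so we may take $T=r$. We use the prices $\theta_i(x(\cdot))\triangleq\psi_i(x(r))+rb_i$ and a uniform partition with step $h=r/N$. Put
\[
a_i^y(u,v)\triangleq\nabla\psi_i(y)\cdot f(0,y,u,v),\qquad\eta_y^\Delta(\pi)\triangleq\max_{v\in\mathsf{V}}\min_{u\in\mathsf{U}}\sum_i\pi_ia_i^y(u,v).
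\]
As $h\to0$, we have $\eta^\Delta_{[x]}(\pi)\to\eta_x(\pi)$ uniformly in $(x,\pi)$, and $\langle\psi_i,\mu_0\rangle\to0$. On every play that starts from $y$,
\[
\theta_i=\psi_i(y)+rb_i+h\sum_{k=0}^{N-1}a_i^y(u_k,v_k)+o(r),
\]
where $o(r)$ is uniform in the play and in $N$. After integration against $\mu_0$, the term $\psi_i(y)$ disappears in the limit $h\to0$. It is therefore enough to evaluate the right-hand sides of~\eqref{eq:D} and~\eqref{eq:Phi} for the repeated game with payoff $rb_i+h\sum_ka_i^y(u_k,v_k)$.

\emph{Public information.} Let $\pi^k$ be the conditional law of $i$ given $\sigma_0,\dots,\sigma_k$. By~\eqref{eq:rec}, the value is $h\sum_k\E[b\cdot\pi^k+\eta_y^\Delta(\pi^k)]$. The laws $\pi^k$ do not depend on $y$. So the integral of this value against $\mu_0$ is at most
\[
r\max_\pi\Bigl\{b\cdot\pi+\int\eta_y^\Delta(\pi)\,\mu_0(dy)\Bigr\}.
\]
Equality holds for the signal that has a maximizing prior and reveals nothing before time $r$.

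\emph{Private information.} The value is $r(b\cdot\pi+\cav\eta_y^\Delta(\pi))$, by the argument of Aumann and Maschler~\cite{AM}, which we recall. The informed player can draw an auxiliary variable whose posteriors realize $\cav\eta_y^\Delta(\pi)$. He then repeats a move that attains the maximum in $\eta_y^\Delta$ at the realized posterior. This gives the lower bound.

For the upper bound, fix his strategy and let $\pi^k$ be the conditional law of $i$ given the history up to and including $v_k$. The first player replies by minimizing $\sum_i\pi_i^ka_i^y(u,v_k)$. Since $\E\pi^k=\pi$, the expectation of $a_i^y(u_k,v_k)$ is at most $\E\eta_y^\Delta(\pi^k)\le\cav\eta_y^\Delta(\pi)$.

By Lemma~\ref{lm:cc} and the proof of Theorem~\ref{th:convex}, $\Phi_0(\mu_0)\to\Gamma^{cc}[G_r]$ and $D_\Delta\to\Gamma^{dd}[G_r]$ as $h\to0$. We take this limit, divide by $r$, and let $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}(ii)]
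The function $H(0,x',\cdot)$ is continuous and not convex. So there is a segment $[p'_1,p'_2]$ at whose midpoint it lies strictly above its chord. Likewise, $H(0,x'',\cdot)$ lies strictly below its chord at some point of some segment. Passing to a connected component of the set of such points, we find a segment $[p''_1,p''_2]$ on whose whole interior it lies strictly below its chord.

Choose smooth functions $\psi_1,\psi_2$ such that
\[
\nabla\psi_i(x')=p'_i,\qquad\nabla\psi_i(x'')=p''_i,\qquad\langle\psi_i,m_0\rangle=0.
\]
Put $\bar\eta\triangleq\int\eta_x\,m_0(dx)$ and $\pi^*\triangleq(1/2,1/2)$. Take a probability $\rho$ with barycenter $\pi^*$ such that $\cav\bar\eta(\pi^*)=\langle\bar\eta,\rho\rangle$. The function
\[
x\mapsto\cav\eta_x(\pi^*)-\langle\eta_x,\rho\rangle
\]
is continuous and nonnegative. If $\rho$ is concentrated on the two vertices of the simplex, this function is positive at $x'$. Otherwise it is positive at $x''$. Both points lie in the support of $m_0$, so
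\begin{equation}\label{eq:gap}
\cav\bar\eta(\pi^*)<\int_{\td}\cav\eta_x(\pi^*)\,m_0(dx).
\end{equation}

Choose $b$ so that $\pi^*$ maximizes the concave function $b\cdot\pi+\cav\bar\eta(\pi)$. Then the first limit in Proposition~\ref{prop:short} equals $b\cdot\pi^*+\cav\bar\eta(\pi^*)$. By~\eqref{eq:gap}, the second limit is strictly larger. This proves (ii).

For the last claim of the theorem, note that the set of $x$ where $H(x,\cdot)$ is not convex is open, and so is the set where it is not concave. If both sets are nonempty, we can choose distinct points $x'$ and $x''$ in them and apply (ii). Otherwise (i) applies.
\end{proof}

\section{Proof of Theorem~\ref{th:limit}}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Let $\chi^n\triangleq\frac1n\sum_i\delta_{X^i}$.

\emph{Two decentralized players.} Given the lotteries, the paths $X^i$ are independent. Let $\bar\chi^n$ be the conditional expectation of $\chi^n$. Since $\CC$ is compact, $W_1$ is uniformly approximated by the maximum of finitely many differences of integrals of Lipschitz functions. Chebyshev's inequality then gives $\E W_1(\chi^n,\bar\chi^n)\to0$, uniformly over all strategies.

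Let one player give every agent the same $\varepsilon$-optimal strategy of the mean field type game. Then $\bar\chi^n$ is the law that this strategy produces in the mean field type game against the following opponent: he uses his label to choose $i$ uniformly and then follows the rule for agent $i$. So the player secures $\Gamma^{dd}$ up to $\varepsilon+o(1)$.

\smallskip
In the remaining cases we fix $\Delta$ satisfying~\eqref{eq:fine}, and the player under consideration gives each agent its own guide. Let $\lambda^n$ be the empirical law of the recorded plays, and let $\mu_0^n$ be its initial marginal. By~\eqref{eq:close}, $|G(\chi^n)-G(\lambda^n)|\le\varepsilon$. Also $\mu_0^n\to\mu_0$ in probability.

\emph{Two centralized players.} A centralized player knows the empirical law of the recorded histories. He selects a kernel as in Lemma~\ref{lm:cc}. Among the agents with a given history, he distributes the model moves in the proportions prescribed by this kernel, rounded to integers. The rounding changes the empirical law by $O(1/n)$. The functions $\Phi_k$ and $\beta\mapsto\min_{q_k}\Phi_{k+1}(\beta\otimes q_k)$ are uniformly continuous. Hence the first player ensures $G(\lambda^n)\le\Phi_0(\mu_0^n)+o(1)$, and the second ensures $G(\lambda^n)\ge\Phi_0(\mu_0^n)-o(1)$. The claim follows from Lemma~\ref{lm:cc}.

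\smallskip
Now let $G$ be convex. As in Section~\ref{sec:convex}, we may assume that $\Theta$ is finite.

\emph{A centralized first player and a decentralized second player.} The upper bound $\Gamma^{cc}$ follows from the previous case. For the lower bound, the second player draws one signal $\sigma$ and lifts the maximizing moves of Lemma~\ref{lm:public} for every agent. That lemma applies to each agent, with $\zeta$ consisting of all initial positions and all random variables of the first player. Thus
\[
\E G(\lambda^n)\ge\frac1n\sum_i\E\theta(Y^i)\ge\langle\wpub_\Delta(\cdot,\sigma),\mu_0\rangle.
\]
By~\eqref{eq:Phi} and Lemma~\ref{lm:cc}, the limit is $\Gamma^{cc}=\Gamma^{cd}$.

\emph{A decentralized first player and a centralized second player.} The lower bound $\Gamma^{dd}$ follows from the first case. For the upper bound, the first player lifts a minimizer $q$ from~\eqref{eq:D} independently for each agent. Let $\alpha$ be a history ending with $v_k$, and let $\lambda^n(\alpha)$ be the fraction of agents whose recorded play begins with $\alpha$. This set of agents is determined before the moves $u_k$ are drawn. So, whatever the opponent does,
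\[
\E\bigl|\lambda^n(\alpha,u)-q_k(u|\alpha)\lambda^n(\alpha)\bigr|\le n^{-1/2}.
\]
Suppose that a probability $\lambda$ on plays has initial marginal $\mu_0$ and satisfies $\lambda(\alpha,u)=q_k(u|\alpha)\lambda(\alpha)$ for all $k,\alpha,u$. Then it has the form $\lambda(q,q')$, and so $G(\lambda)\le D_\Delta$. By compactness, the distance from $\lambda^n$ to the set of such $\lambda$ tends to zero in probability, uniformly over the opponent's strategies. Hence $\E G(\lambda^n)\le D_\Delta+o(1)$. Since $D_\Delta\to\Gamma^{dd}=\Gamma^{dc}$ as $h\to0$, the proof is complete.
\end{proof}

\end{document}
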